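# A factor K − 1 for one-bit feedback in one-versus-all mistake bounds, optimal against reactive environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit classification, the learner is only told whether its response was right. Zhong and Daucé bound the hinge losses that their one-versus-all (OVA) passive-aggressive learner observes, which leaves its mistakes uncontrolled. We bound the mistakes. Take $K\ge3$ labels and observations of norm at most $R$. Suppose some fixed linear classifier $U$ has $R\|U\|\le B$ and expected cumulative squared OVA hinge loss at most $L$. Given $R$, $B$ and $L$, our first-order algorithm makes at most
$$\tfrac14\big(\sqrt L+\sqrt{K-1}\,B\big)^2$$
mistakes in expectation, in any dimension and at any horizon. On OVA-separable data, this divides the leading constant of Beygelzimer et al. (2019) by four, and is within a factor two of optimal as $B\to\infty$. On non-separable data, the coefficients of both $L$ and $B\sqrt L$ are exactly optimal as $L\to\infty$ and then $B\to\infty$. Our lower bounds use unrestricted dimension, and the one for $B\sqrt L$ lets the labels depend on the learner's past responses.

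*Keywords:* Bandit classification, Squared hinge loss, Mistake bounds, Minimax constants

## 1. Introduction

A bandit classifier reads an observation, answers with one of $K$ labels, and receives one bit telling whether that label was correct (see Kakade et al. (2008)). After a miss, $K-1$ labels remain possible. We ask how much this ambiguity costs a linear learner.

The Bandit Passive-Aggressive algorithm (BPA) of Zhong and Daucé keeps one linear separator per label and corrects the one that was just tested. Their main theorem states that, if $U$ separates the data in the OVA sense, the squared losses observed by BPA sum to at most $R^2\|U\|^2$. A second theorem covers non-separable data. As they point out, neither bounds the number of mistakes, since a learner can keep answering labels it knows to be wrong and observe no loss. For separable data, the best published mistake bound known to us is $(K-1)\lfloor R^2\|U\|^2\rfloor$, due to Beygelzimer et al. (2019). It is about 32 times their lower bound.

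We replace both BPA theorems with mistake bounds. For $K\ge3$, we obtain the following results.

- On OVA-separable data, $\frac{K-1}4R^2\|U\|^2$ expected mistakes suffice (Theorem 1).
- On arbitrary data, for each $\alpha>1$, one learner guarantees for every fixed $U$
$$4\,\mathbb E[\text{mistakes}]\le\alpha\,\mathbb E[\text{squared OVA loss of }U]+(K-1)\frac{\alpha}{\alpha-1}R^2\|U\|^2$$
(Theorem 2).
- With full supervision, the best dimension-free coefficient of $R^2\|U\|^2$ is $\alpha/(\alpha-1)$. One-bit feedback therefore multiplies it by at most $K-1$. Against environments that react to past responses, the optimal multiplier is of order $K$ for every $\alpha>1$, and tends to exactly $K-1$ as $\alpha\downarrow1$ (Theorem 3).

Theorem 4 gives the corresponding minimax statements. The exact constant in the separable case remains open.

## 2. Outlook

### 2.1. Online learning with linear models

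At round $t$, the environment chooses $x_t\in\mathbb R^d$ with $\|x_t\|\le R$ and a hidden label $y_t\in\{1,\dots,K\}$. The learner reads $x_t$, draws a response $\tilde y_t$, and receives $f_t=\delta(\tilde y_t,y_t)$, where $\delta$ is the Kronecker symbol. Its number of mistakes is
$$M_T=\sum_{t=1}^T(1-f_t),$$
exploratory responses included. We assume $K\ge3$ throughout, since with two labels the bit reveals the label.

The environment may be *reactive*: $(x_t,y_t)$ may depend on $\tilde y_1,\dots,\tilde y_{t-1}$ and on private randomness. Fixed sequences are a special case. The reference classifier $U$ is always fixed before play, which is no restriction for a fixed sequence.

A classifier is a matrix $W\in\mathbb R^{K\times d}$, with Frobenius norm $\|W\|$ and score vector $Wx$. We write $e_k$ for the basis vectors of $\mathbb R^K$ and $\mathbf 1$ for their sum. The squared OVA hinge loss is
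$$\ell(\sigma,y)=[1-\sigma_y]_+^2+\sum_{k\ne y}[1+\sigma_k]_+^2,\qquad L_T(U)=\sum_{t=1}^T\ell(Ux_t,y_t).$$
The data are *separated* by $U$ when $L_T(U)=0$.

### 2.2. One-bit bandit feedback

*Bandit Passive-Aggressive.* BPA adapts the update of Crammer et al. (2006). It starts from $W_0=0$ and measures
$$l_t=\big[1+(1-2f_t)(W_{t-1}x_t)_{\tilde y_t}\big]_+ .$$
In its unregularized form, it then adds $(2f_t-1)\,l_t\,x_t/\|x_t\|^2$ to row $\tilde y_t$. For any sequence of responses, Zhong and Daucé prove
$$\sum_t l_t^2\le R^2\|U\|^2\ \text{ if $U$ separates the data},\qquad \sum_t l_t^2\le\Big(R\|U\|+2\sqrt{\textstyle\sum_t(l_t^*)^2}\Big)^2\ \text{ in general},\tag{1}$$
where $l_t^*$ is defined like $l_t$ with $U$ in place of $W_{t-1}$.

*Separable data.* Beygelzimer et al. (2019) call OVA separability "strong" separability. They run one perceptron per label, play a label with nonnegative score if there is one, and explore uniformly otherwise. With $R\|U\|\le B$, their upper bound reads $(K-1)\lfloor B^2\rfloor$. Their lower bound reads $\frac{K-1}2\lfloor B^2/16\rfloor$, for $B^2\ge4K$. For general hypothesis classes in the realizable case, Filmus et al. (2024) show that bandit feedback costs randomized learners a factor $O(K)$, without regard to computation.

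*Non-separable data.* The Banditron has regret $O(T^{2/3})$ against the multiclass hinge loss (see Kakade et al. (2008)). Rates of order $\sqrt T$, up to logarithms, are known for a second-order method (see Beygelzimer et al. (2017)) and for a sampling method (see Foster and Krishnamurthy (2018)). First-order methods attain them too (see van der Hoeven (2020), van der Hoeven et al. (2021) and Shibukawa et al. (2025)). These bounds grow with $T$ even when the reference classifier has no loss. They concern other surrogate losses, some of which can be small when the OVA loss is large, so our results do not subsume them.

### 2.3. Borrowed tools

Our upper bounds telescope $\|W_t-U\|^2$, as in Crammer et al. (2006) and in the BPA proofs. Bounds of the form $(\sqrt L+B)^2$ go back to online regression (see Cesa-Bianchi et al. (1996)). Using randomized responses to exploit the gap between a surrogate loss and the mistake indicator follows van der Hoeven (2020).

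Our response distributions are variants of inverse-gap weighting (see Abe and Long (1999) and Foster and Rakhlin (2020)). Designing the distribution and the estimator together, so that they satisfy a one-round inequality, is in the spirit of Lattimore and Szepesvári (2020).

## 3. Our approach

### 3.1. Joint choice of response and update

Fix $\lambda\in[0,1)$ and set
$$c=\frac{1-\lambda}{K-1}.$$
Given the scores $s\in\mathbb R^K$, we define a response distribution $p$, and an update direction $v(k,f)\in\mathbb R^K$ for each response $k$ and feedback $f$. The first applicable case below is used.

**(a)** If $\max_ks_k\ge c$ and $\sum_k[s_k-c]_+\ge\lambda$, take
$$p_k\propto[s_k-c]_+,\qquad v(k,f)=-(1-f)\,e_k .$$
If all these weights vanish, which requires $\lambda=0$, put all the mass on a label of largest score.

**(b)** If $\sum_ks_k\ge1$, take
$$p_k\propto[s_k]_+,\qquad v(k,f)=(f-p_k)\,e_k-\sum_jp_j(1-p_j)\,e_j .$$

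**(c)** Otherwise, take $p,r,g$ from Lemma 1 below, and
$$v(k,f)=\Big(\frac f{r_k}-1\Big)\Big(e_k-\frac{g_k}{\|g\|^2}\,g\Big).$$

**Lemma 1.** *In case (c), there are probability vectors $p$ and $r$ with positive entries such that $g=r-s$ has positive entries and*
$$p_k\propto\frac{r_k}{g_k},\qquad r_k=\lambda p_k+c\Big(1-\frac{g_k^2}{\|g\|^2}\Big)\quad\text{for all }k.\tag{2}$$

(proof in Appendix A)

> **Algorithm 1.** Projected one-versus-all learner
>
> Parameters: $\lambda$, $R$
>
> Set $W\leftarrow0$. For $t=1,\dots,T$:
> 1. Read $x_t$ and compute $p$ and $v$ from $s=Wx_t$.
> 2. Draw $\tilde y_t\sim p$ and read $f_t$.
> 3. Set $W\leftarrow W+\frac{2c}{R^2}\,v(\tilde y_t,f_t)\,x_t^\top$.

Case (c) produces the factor $K-1$. Its update is an importance-weighted step on the tested label, projected orthogonally to $g$. The first condition in (2) makes the mean step orthogonal to $g$ whatever the true label is. The projection therefore leaves the mean unchanged and removes one of the $K$ directions of noise. The second condition then balances the expected progress against the probability of a mistake, for every label at once.

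The memory requirement is $O(Kd)$. A round takes $O(Kd)$ operations, plus a root search in case (c) that involves only the $K$ scores. This search is over one scalar if $\lambda=0$, and over two nested scalars otherwise. As usual in real-arithmetic analyses, we take the roots to be exact.

### 3.2. Linear separability

**Theorem 1.** *Let $K\ge3$ and $\|x_t\|\le R$ for all $t$. Suppose that a fixed $U$ separates the data. Then Algorithm 1 with $\lambda=0$ satisfies, for every $T$,*
$$\mathbb E[M_T]\le\frac{K-1}4\,R^2\|U\|^2 .$$

(proof in Appendix B)

The learner does not need to know $\|U\|$. No assumption is made on the shape of the classes or on the order of the examples.

A slightly weaker bound is available for BPA itself, by changing only the way it chooses responses.

**Proposition 1.** *Run unregularized BPA with the following policy, where $s=W_{t-1}x_t$. If $\max_ks_k\ge1/K$, play a label of largest score. Otherwise, play $k$ with probability proportional to $1/(1-K\max\{s_k,-1\})$. Then*
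$$\mathbb E[M_T]\le\frac K4\,\mathbb E\Big[\sum_tl_t^2\Big].$$
*In particular, by (1), $\mathbb E[M_T]\le\frac K4R^2\|U\|^2$ when $U$ separates the data.*

(proof in Appendix C)

### 3.3. Non-separable case

Combining Proposition 1 with the second bound in (1) and $\sum_t(l_t^*)^2\le L_T(U)$ puts a coefficient $K$ on $L_T(U)$. Algorithm 1 brings that coefficient arbitrarily close to $1/4$.

**Theorem 2.** *Let $K\ge3$, $\lambda\in(0,1)$ and $\|x_t\|\le R$ for all $t$. For every environment, reactive or not, every fixed $U$ and every $T$, Algorithm 1 satisfies*
$$\mathbb E[M_T]\le\frac{\mathbb E[L_T(U)]}{4\lambda}+\frac{(K-1)R^2\|U\|^2}{4(1-\lambda)} .\tag{3}$$
*If $R\|U\|\le B$ with $B>0$, and $\mathbb E[L_T(U)]\le L$, then the choice $\lambda=\sqrt L/(\sqrt L+\sqrt{K-1}\,B)$ gives*
$$\mathbb E[M_T]\le\frac14\big(\sqrt L+\sqrt{K-1}\,B\big)^2 .\tag{4}$$

(proof in Appendix B)

For $L=0$, bound (4) is Theorem 1. Without any knowledge of $B$ or $L$, the choice $\lambda=1/4$ gives
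$$\mathbb E[M_T]\le\mathbb E[L_T(U)]+\tfrac{K-1}3R^2\|U\|^2 ,$$
so the regret against the squared OVA loss does not grow with $T$.

Against a quarter of that loss, one gets the $\sqrt T$ rate that Zhong and Daucé anticipated. Multiplying (3) by $\lambda$ and using $M_T\le T$ yields
$$\mathbb E\big[M_T-\tfrac14L_T(U)\big]\le(1-\lambda)T+\frac{(K-1)B^2}{4(1-\lambda)}=B\sqrt{(K-1)T}$$
for $1-\lambda=\frac B2\sqrt{(K-1)/T}$. If that value is at least one, the final bound is trivial.

### 3.4. Kernel extension

Each row of $W_t$ is a linear combination of past observations, and the proofs use only inner products. Theorems 1 and 2 therefore hold in any reproducing kernel Hilbert space whose kernel is at most $R^2$ on the diagonal. In cases (b) and (c), a hit can trigger an update, and we claim no bound on the number of stored observations.

## 4. Lower bounds

In this section we rescale so that $R=1$. The lower bounds apply to all randomized learners, whatever their running time.

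### 4.1. Trade-off between loss and norm

Call a pair $(\alpha,\beta)$ of nonnegative numbers *attainable* if there is a constant $C$ such that, for all $T$ and $d$, some learner guarantees
$$4\,\mathbb E[M_T]\le\alpha\,\mathbb E[L_T(U)]+\beta\|U\|^2+C$$
for every reactive environment and every fixed $U$. Let $\beta_K(\alpha)$ be the infimum of the attainable $\beta$. Let $\beta^{\rm full}(\alpha)$ be the same quantity when $y_t$ is revealed after each round.

**Theorem 3.** *Let $K\ge3$. No pair with $\alpha\le1$ is attainable, even with full supervision. For $\alpha>1$, we have $\beta^{\rm full}(\alpha)=\alpha/(\alpha-1)$, and*
$$a_0K\le\frac{\beta_K(\alpha)}{\beta^{\rm full}(\alpha)}\le K-1,\qquad\lim_{\alpha\downarrow1}\frac{\beta_K(\alpha)}{\beta^{\rm full}(\alpha)}=K-1,$$
*where $a_0>0$ is an absolute constant.*

(proof in Appendix D)

Thus (3) has the right order for every $\lambda$ and $K$. For no $K$ can its factor $K-1$ be replaced with a smaller one valid for all $\lambda$.

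For the exact limit, the environment hides a vector and tilts the label distribution toward the part of that vector which the learner has not yet inferred. The labels then look exactly uniform to the learner, while a classifier built from the hidden vector has a systematic advantage. This device resembles the informed trader's strategy in Kyle (1985). We measure the advantage with the van Trees inequality (see Gill and Levit (1995)).

### 4.2. Minimax number of mistakes

Define
$$M^*(B,L)=\sup_{T,d}\ \inf_{\text{learner}}\ \sup\ \mathbb E[M_T].$$
The inner supremum runs over reactive environments and fixed $U$ with $\|U\|\le B$ and $\mathbb E[L_T(U)]\le L$. The learner may know $B$ and $L$.

**Theorem 4.** *Let $K\ge3$ and $B>\sqrt K$. Then*
$$\frac K8(B-\sqrt K)^2-\frac{K-1}2\le M^*(B,0)\le\frac{K-1}4B^2,$$
*and this lower bound already holds for fixed sequences. Moreover,*
$$\frac{\sqrt{K-1}}2(B-\sqrt K)\le\liminf_{L\to\infty}\frac{M^*(B,L)-L/4}{\sqrt L}\le\limsup_{L\to\infty}\frac{M^*(B,L)-L/4}{\sqrt L}\le\frac{\sqrt{K-1}}2B .$$

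(proof in Appendix E)

The restriction on $B$ is mild, since separating even one example requires $\|U\|\ge\sqrt K$. As $B\to\infty$, the ratio between the two separable bounds tends to $2(K-1)/K<2$. The ratio between the two non-separable bounds tends to one.

## 5. Conclusion

The OVA construction controls the mistakes of a bandit learner, with or without separability, once the responses and the updates are chosen together. The resulting bound is the optimal fully supervised one with its norm term multiplied by $K-1$. Against reactive environments, this multiplier is exact when the loss term dominates.

Three questions remain. In the separable case, the asymptotic coefficient of $B^2$ is only known to lie between $K/8$ and $(K-1)/4$. For fixed sequences, the coefficient of $B\sqrt L$ may be smaller than it is for reactive environments. Finally, we do not know whether (4) can be reached with the same constants when $B$ and $L$ are unknown.

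## Appendix A. Proof of Lemma 1

*Proof.* In case (c) we have $\sum_ks_k<1$. In addition, $\max_ks_k<c$ if $\lambda=0$, and $\sum_k[s_k-c]_+<\lambda$ if $\lambda>0$.

**Case $\lambda=0$.** For $\tau\ge0$, let $u_k(\tau)$ be the positive root of
$$cu^2+\tau u=c-s_k .$$
The sum $\sum_ku_k(\tau)^2$ is continuous in $\tau$. It equals $K-(K-1)\sum_ks_k>1$ at $\tau=0$ and tends to zero as $\tau\to\infty$. Choose $\tau>0$ at which it equals one, and put $g=\tau u$.

Then $r_k=s_k+g_k=c(1-u_k^2)>0$ and $\sum_kr_k=c(K-1)=1$. Taking $p_k\propto r_k/g_k$ gives (2).

**Case $\lambda>0$.** Fix $\zeta>0$. On the half-line $z\ge\max\{\zeta,-s_k\}$, the function
$$F_k(z)=(s_k+z)(1-\zeta/z)$$
increases strictly from $0$ to $\infty$. For each $\nu\ge0$, this half-line therefore contains a unique $g_k$ with
$$F_k(g_k)=c\,[1-\nu g_k^2]_+ .$$

The quantity $\nu g_k^2$ increases strictly with $\nu$. Indeed, suppose $\nu<\nu'$ and $\nu'g_k'^2\le\nu g_k^2$. Then $F_k(g_k')\ge F_k(g_k)$, so $g_k'\ge g_k>0$, a contradiction. This quantity vanishes at $\nu=0$, and it tends to infinity because $g_k\ge\zeta$.

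Since $F_k(g_k)\le c$, we also have $g_k\le\max\{2\zeta,\,2c-s_k\}$. A unique, locally bounded solution of a continuous equation is continuous in the parameters, so $g_k$ is continuous in $(\zeta,\nu)$. Hence there is a unique $\nu=\nu(\zeta)$ with $\nu\|g\|^2=1$, and it is continuous in $\zeta$.

At this value, $\nu g_k^2<1$ for every $k$. So $r_k=s_k+g_k$ is positive, and
$$r_k=\frac{\zeta r_k}{g_k}+c\Big(1-\frac{g_k^2}{\|g\|^2}\Big).\tag{A.1}$$
Summing over $k$,
$$S(\zeta):=\sum_kr_k=1-\lambda+\sum_k\frac{\zeta r_k}{g_k}.\tag{A.2}$$
The function $S$ is continuous, and $S(\zeta)\ge\sum_ks_k+K\zeta\to\infty$ as $\zeta\to\infty$.

Now take a sequence $\zeta\to0$ along which $g$ converges to some $g^\circ$.

- If $g^\circ=0$, then $S\to\sum_ks_k<1$.
- If $g^\circ\ne0$, then $\zeta r_k/g_k\to0$ whenever $g_k^\circ>0$. By (A.1), $\zeta r_k/g_k\to s_k-c$ whenever $g_k^\circ=0$. By (A.2), the limit of $S$ is then at most $1-\lambda+\sum_k[s_k-c]_+<1$.

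So $S(\zeta)=1$ for some $\zeta>0$. For that $\zeta$, set $p_k=\zeta r_k/(\lambda g_k)$. These numbers sum to one by (A.2), and (A.1) becomes (2). ∎

## Appendix B. Proof of Theorems 1 and 2

Write $b_y=2e_y-\mathbf 1$ for the vector of target scores.

**Lemma 2.** *Fix $s$ and $y$. Let $\tilde y\sim p$, $v=v(\tilde y,\delta(\tilde y,y))$ and $\Gamma=\mathbb E[v]$. Then $\Gamma_y\ge0$, $\Gamma_k\le0$ for $k\ne y$, and*
$$1-p_y\le\langle\Gamma,b_y-s\rangle-\lambda\|\Gamma\|^2-c\,\mathbb E\|v\|^2 .\tag{B.1}$$

*Proof.* In each case, the signs can be read from the formula for $\Gamma$.

**Case (a).** Here $\Gamma=-\sum_{k\ne y}p_ke_k$ and $\mathbb E\|v\|^2=\sum_{k\ne y}p_k$. The right side of (B.1) is
$$\sum_{k\ne y}p_k(1+s_k-\lambda p_k-c).$$
On the support of $p$ we have $\lambda p_k\le s_k-c$, so this is at least $1-p_y$.

**Case (b).** Coordinate $j$ of $v$ equals
$$\delta(j,\tilde y)\big(\delta(j,y)-p_j\big)-p_j(1-p_j).$$
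So again $\Gamma=-\sum_{k\ne y}p_ke_k$. Put $Q=\|\Gamma\|^2=\sum_{k\ne y}p_k^2$. By Cauchy–Schwarz, $(1-p_y)^2\le(K-1)Q$. Therefore
$$\mathbb E\|v\|^2=Q+\sum_jp_j(1-p_j)\big(\delta(j,y)-p_j\big)^2\le Q+\frac{(1-p_y)^2+Q}4\le\Big(1+\frac K4\Big)Q\le(K-1)Q,$$
where the last step uses $K\ge3$.

Since $\sum_k[s_k]_+\ge1$, we have $p_k\le s_k$ on the support of $p$. Thus $\langle\Gamma,b_y-s\rangle\ge1-p_y+Q$. As $\lambda+c(K-1)=1$, inequality (B.1) follows.

**Case (c).** The unprojected step $(\delta(\tilde y,y)/r_{\tilde y}-1)e_{\tilde y}$ has a mean whose coordinates are $\frac{p_k}{r_k}(\delta(k,y)-r_k)$. By (2), $p_kg_k/r_k$ does not depend on $k$. Since $\sum_k(\delta(k,y)-r_k)=0$, this mean is orthogonal to $g$. The projection leaves it unchanged, so
$$\Gamma_k=\frac{p_k}{r_k}\big(\delta(k,y)-r_k\big),\qquad\langle\Gamma,g\rangle=0 .$$
Using the second condition in (2),
$$\lambda\|\Gamma\|^2+c\,\mathbb E\|v\|^2=\sum_k\frac{p_k(\delta(k,y)-r_k)^2}{r_k^2}\Big[\lambda p_k+c\Big(1-\frac{g_k^2}{\|g\|^2}\Big)\Big]=\langle\Gamma,e_y-r\rangle .$$
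Also $\langle\Gamma,s\rangle=\langle\Gamma,r\rangle$, because $r-s=g$. The right side of (B.1) is therefore
$$\langle\Gamma,b_y-e_y\rangle=-\sum_{k\ne y}\Gamma_k=1-p_y .\qquad∎$$

*Proof of Theorems 1 and 2.* Condition on the private randomness of the environment. Only finitely many response sequences remain, so all expectations below are finite.

Define $\Phi_t=\frac{R^2}{4c}\|W_t-U\|^2$. At round $t$, write $s=W_{t-1}x_t$, $\sigma=Ux_t$ and $y=y_t$. Expanding the update and using $\|x_t\|\le R$,
$$\Phi_{t-1}-\Phi_t\ge\langle v,\sigma-s\rangle-c\|v\|^2 .$$
By the signs of $\Gamma$ and Cauchy–Schwarz,
$$\langle\Gamma,\sigma-b_y\rangle=\Gamma_y(\sigma_y-1)+\sum_{k\ne y}\Gamma_k(\sigma_k+1)\ge-\|\Gamma\|\sqrt{\ell(\sigma,y)} .$$
Let $\mathbb E_t$ denote expectation over $\tilde y_t$ given the past. Lemma 2 gives
$$\mathbb E_t[\Phi_{t-1}-\Phi_t]\ge1-p_y+\lambda\|\Gamma\|^2-\|\Gamma\|\sqrt{\ell(\sigma,y)} .$$

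If $\lambda>0$, the last two terms sum to at least $-\ell(\sigma,y)/(4\lambda)$. Under the assumptions of Theorem 1, they vanish. Now sum over $t$ and take expectations, using $\Phi_T\ge0$ and
$$\Phi_0=\frac{(K-1)R^2\|U\|^2}{4(1-\lambda)} .$$
This proves Theorem 1 and (3). Substituting the stated value of $\lambda$ gives (4). ∎

## Appendix C. Proof of Proposition 1

*Proof.* If $\max_ks_k\ge1/K$, a miss has $l_t\ge1+1/K$, so $\frac K4l_t^2\ge1$.

Otherwise, put $\bar s_k=\max\{s_k,-1\}$ and $z=p_k(1-K\bar s_k)$, which does not depend on $k$. Summing over $k$ gives $z=1/K-\sum_kp_k\bar s_k$. For the true label $y$,
$$\mathbb E_t[l_t^2]\ge p_y(1-\bar s_y)^2+\sum_{k\ne y}p_k(1+\bar s_k)^2=\sum_kp_k(1+\bar s_k)^2-4p_y\bar s_y .$$
Since $-Kp_y\bar s_y=z-p_y$, we obtain
$$\frac K4\mathbb E_t[l_t^2]\ge\sum_kp_k\Big[\frac K4(1+\bar s_k)^2+\frac1K-\bar s_k\Big]-p_y\ge1-p_y .$$
The last step uses $\frac K4u^2+\frac1K\ge u$ with $u=1+\bar s_k$. Summing over $t$ concludes. ∎

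## Appendix D. Proof of Theorem 3

Let $\kappa=1-1/K$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with zero sum, so that $\|\Pi e_k\|^2=\kappa$.

### D.1. Independent blocks

We use repeated observations that share a bias coordinate. This follows the separable lower bounds of Daniely and Helbertal (2013) and Beygelzimer et al. (2019).

A *block* lasts $n$ rounds. It consists of a bounded random vector $Z$ with zero sum, and a rule for choosing labels from $Z$ and the earlier responses in the block. We concatenate $N$ blocks with independent vectors $Z_1,\dots,Z_N$.

Take orthonormal vectors $o_{-1},o_0,\dots,o_N$ and $\varepsilon\in(0,1)$. Block $i$ presents the observation $\varepsilon o_0+\sqrt{1-\varepsilon^2}\,o_i$. It may also fill rounds with the dummy example $(o_{-1},1)$. Define
$$Uo_{-1}=b_1,\qquad Uo_0=\frac{2/K-1}{\varepsilon}\mathbf 1,\qquad Uo_i=\frac{Z_i}{\sqrt{1-\varepsilon^2}} .$$
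Then
$$\|U\|^2\le K+\frac K{\varepsilon^2}+\frac{\sum_i\|Z_i\|^2}{1-\varepsilon^2}.\tag{D.1}$$
If the dummy is never used, we omit $o_{-1}$ and the first term $K$.

The dummy has zero loss. Since $\ell(\sigma,y)\le\|b_y-\sigma\|^2$, any other round with label $y$, in a block with vector $Z$, has loss at most
$$\|2\Pi e_y-Z\|^2=4\kappa-4\langle Z,e_y\rangle+\|Z\|^2 .\tag{D.2}$$

Write $M$ and $L$ for the mistakes and the loss of $U$ within one block. Suppose every learner has $\mathbb E[4M-\alpha L]\ge\Delta$ on a single block. This remains true conditionally on earlier blocks. If $(\alpha,\beta)$ is attainable, apply its guarantee for each value of $(Z_1,\dots,Z_N)$, which fixes $U$ before play, and average. Dividing by $N$, then letting $N\to\infty$ and $\varepsilon\to0$, we get
$$\Delta\le\beta\,\mathbb E\|Z\|^2 .\tag{D.3}$$

### D.2. Full supervision

Let $\alpha>1$ and $\theta=1-1/\alpha$. Take $n=1$, a uniform label $y$, and $Z=2\theta\Pi e_y$. Then $\mathbb E[M]=\kappa$, and (D.2) and (D.3) give
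$$1-\alpha(1-\theta)^2\le\beta\theta^2,$$
that is, $\beta\ge\alpha/(\alpha-1)$. Attainability is preserved when $\alpha$ increases. Letting $\alpha\downarrow1$ therefore rules out every pair with $\alpha\le1$.

For the converse, put $w_k=\min\{1,[1+s_k]_+/2\}$. Play $p_k=w_k^2/\|w\|^2$, or any $p$ if $w=0$. Update as in Algorithm 1, with $v=\Gamma=e_y-w$ and $c=1-\lambda$.

The sign conditions of Lemma 2 hold. Checking each coordinate gives $\langle v,b_y-s\rangle\ge2\|v\|^2$. Also
$$\|v\|^2=1-2w_y+\|w\|^2\ge1-p_y .$$
So (B.1) holds, and the argument of Appendix B with $\lambda=1/\alpha$ attains $\beta=\alpha/(\alpha-1)$.

With one-bit feedback, Theorem 2 with $\lambda=1/\alpha$ gives $\beta_K(\alpha)\le(K-1)\alpha/(\alpha-1)$. It remains to bound $\beta_K$ from below.

### D.3. A repeated label

Take $n=K$, a uniform label $y$, and $Z=2\theta\Pi e_y$ with $1-\theta=K/(\alpha(K+1))$. Use the label $y$ until the first hit, and the dummy afterwards.

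Let $M'$ count the mistakes on non-dummy rounds. The first $j$ responses all miss with probability at least $1-j/K$, so $\mathbb E[M']\ge(K-1)/2$. There are at most $M'+1$ non-dummy rounds, each with loss at most $4\kappa(1-\theta)^2$. Since $\alpha\kappa(1-\theta)^2\le1$,
$$\mathbb E[4M-\alpha L]\ge2(K-1)-2\alpha\kappa(1-\theta)^2(K+1)=2(K-1)\theta .$$
By (D.3),
$$\beta_K(\alpha)\ge\frac K{2\theta}=\frac{K\alpha}{2\big(\alpha-1+\frac1{K+1}\big)} .\tag{D.4}$$

### D.4. A hidden drift

Let $\psi$ be an even $C^1$ function on $[-1,1]$, positive inside and zero at $\pm1$, with $\int\psi^2=1$. Put
$$I=4\int\psi'^2,\qquad\omega=\int z^2\psi(z)^2\,dz .$$
The product $I\omega$ can be made arbitrarily close to one. To see this, take $\psi(z)\propto\cos(\pi z/2)e^{-az^2}$, rescale $z$ by $\sqrt a$, and let $a\to\infty$. Dominated convergence gives the Gaussian value $I\omega=1$ in the limit.

Let $\xi\in[-1,1]^K$ have independent coordinates of density $\psi^2$. Set
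$$D=\Pi\xi,\qquad V=\mathbb E\|D\|^2=(K-1)\omega .$$
Every coordinate of $D$ lies in $[-2,2]$.

**Lemma 3.** *Let $\eta\in(0,\frac12]$, $n=\lceil16IK^2/\eta^4\rceil$ and $\rho=(K-1)(1-\eta)^2/(I\omega)$. There is a rule for choosing $n$ labels under which every bandit learner has*
$$\mathbb E[M]=\kappa n\qquad\text{and}\qquad\mathbb E\sum_{j=1}^n\langle D,e_{y_j}\rangle\ge G:=\sqrt{\rho\kappa nV}.$$

*Proof.* **The rule.** Put
$$A=\kappa I(1-\eta),\qquad n'=\frac n{1-\eta},\qquad\gamma_j=\frac{\sqrt{An'}}{n'-j+1}.$$
For $j\le n$ we have $n'-j+1\ge\eta n'$, so $\gamma_j\le\sqrt{I/n}/\eta\le\eta/(4K)$.

Let $H_j$ list the first $j$ responses and feedback bits, and let $\hat D_j=\mathbb E[D\mid H_j]$. Draw $y_j$ from
$$q_j=\tfrac1K\mathbf 1+\gamma_j(D-\hat D_{j-1}).$$
This is a probability vector, with entries in $[(1-\eta)/K,(1+\eta)/K]\subset(0,\frac12]$.

Write $\pi_i$ for coordinate $\tilde y_i$ of $q_i$. The joint density of $(\xi,H_j)$ is
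$$\Lambda_j=\prod_k\psi(\xi_k)^2\ \prod_{i\le j}P(\tilde y_i\mid H_{i-1})\,\pi_i^{f_i}(1-\pi_i)^{1-f_i}.$$
The factors $P(\tilde y_i\mid H_{i-1})$ describe the learner and do not involve $\xi$. So $\hat D_j$ is a function of $H_j$ alone, defined recursively and identical for all learners. The rule is thus well defined.

Given $H_{j-1}$, the label $y_j$ is uniform and independent of $\tilde y_j$. Hence $\mathbb E[M]=\kappa n$. Moreover,
$$\mathbb E\langle D,e_{y_j}\rangle=\mathbb E\langle D,q_j\rangle=\gamma_j\,\mathbb E\|D-\hat D_{j-1}\|^2 .\tag{D.5}$$

**The van Trees argument.** Differentiating with the history held fixed, define
$$S_j=\Pi\nabla_\xi\log\Lambda_j=\Pi\Big(\frac{2\psi'(\xi_k)}{\psi(\xi_k)}\Big)_k+\sum_{i\le j}\gamma_i\frac{f_i-\pi_i}{\pi_i(1-\pi_i)}\,\Pi e_{\tilde y_i}.$$
Since $\mathbb E[f_i-\pi_i\mid\xi,H_{i-1},\tilde y_i]=0$, these $j+1$ terms are orthogonal in $L^2$. The first has second moment $(K-1)I$. As $\pi_i(1-\pi_i)\ge(1-\eta)\kappa/K$, term $i$ of the sum has second moment at most $K\gamma_i^2/(1-\eta)$. Therefore
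$$\mathbb E\|S_j\|^2\le(K-1)I\Big(1+\frac1A\sum_{i\le j}\gamma_i^2\Big).$$

The density $\Lambda_j$ vanishes on the boundary of the cube, and $D-\hat D_j$ has zero sum. Integration by parts in $\xi$ gives
$$\mathbb E\langle D-\hat D_j,S_j\rangle=-\operatorname{tr}\Pi=-(K-1).$$
By Cauchy–Schwarz,
$$\mathbb E\|D-\hat D_j\|^2\ge\frac{(K-1)/I}{1+\frac1A\sum_{i\le j}\gamma_i^2}.\tag{D.6}$$

**Summation.** By telescoping,
$$1+\frac1A\sum_{i<j}\gamma_i^2\le1+n'\sum_{i<j}\Big(\frac1{n'-i}-\frac1{n'-i+1}\Big)=\frac{n'}{n'-j+1}.$$
With (D.6), each quantity in (D.5) is at least $\frac{K-1}I\sqrt{A/n'}$. The sum of these $n$ lower bounds has square
$$\frac{(K-1)^2(1-\eta)^2\kappa n}I=\rho\kappa nV .\qquad∎$$

### D.5. Conclusion of the proof

Use the block of Lemma 3 with $Z=\theta D$, where $\theta>0$. By (D.2) and (D.3), an attainable pair satisfies
$$4\kappa n-\alpha\big(4\kappa n-4\theta G+n\theta^2V\big)\le\beta\theta^2V .$$
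Choosing $\theta=2\alpha G/((\alpha n+\beta)V)$ gives $\alpha^2\rho\le(\alpha-1)(\alpha n+\beta)$. So
$$\beta_K(\alpha)\ge\frac{\alpha^2\rho}{\alpha-1}-\alpha n .\tag{D.7}$$
Hence $\liminf_{\alpha\downarrow1}(\alpha-1)\beta_K(\alpha)\ge\rho$. Letting $\eta\to0$ and $I\omega\to1$ sends $\rho$ to $K-1$, which proves the limit.

For the uniform bound, fix $\eta=1/2$ and any one $\psi$. Then $\rho\ge a_1K$ and $n\le a_2K^2$ for absolute constants $a_1,a_2>0$.

- If $\alpha-1\le a_1/(2a_2K)$, then $n\le\rho/(2(\alpha-1))$. By (D.7), $\beta_K(\alpha)\ge\frac{a_1}2\cdot\frac{K\alpha}{\alpha-1}$.
- Otherwise, $\frac1{K+1}\le\frac{2a_2}{a_1}(\alpha-1)$. By (D.4), $\beta_K(\alpha)\ge\frac1{2+4a_2/a_1}\cdot\frac{K\alpha}{\alpha-1}$. ∎

## Appendix E. Proof of Theorem 4

*Proof.* Both upper bounds follow from (4). For the lower bounds, put $B_0=B-\sqrt K$, and use blocks without the dummy, with $\varepsilon^2=\sqrt K/B$. By (D.1),
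$$\sum_i\|Z_i\|^2\le B_0^2\quad\Longrightarrow\quad\|U\|^2\le B\sqrt K+BB_0=B^2 .\tag{E.1}$$

**Separable case.** Take $N=\lfloor B_0^2/(4\kappa)\rfloor$ blocks. In each, draw a uniform label $y$, set $Z=2\Pi e_y$, and repeat $y$ for $K$ rounds. The sequence does not depend on the responses. By (D.2) and (E.1), $U$ separates it and $\|U\|\le B$.

As in Section D.3, each block causes at least $(K-1)/2$ expected mistakes. So some realization of the labels causes at least
$$N\,\frac{K-1}2\ge\frac{KB_0^2}8-\frac{K-1}2$$
expected mistakes.

**Non-separable case.** Fix $\psi$ and $\eta$. Take $N$ blocks from Lemma 3, so that $T=nN$, with
$$Z_i=\theta D_i,\qquad\theta^2=\frac{B_0^2}{(1+\eta)NV}.$$
Fix any learner. Let $X$ be the sum of $\langle D_i,e_{y_t}\rangle$ over all blocks $i$ and their rounds $t$. Each block contributes at most $2n$ in absolute value. Given the earlier blocks, its contribution has mean at least $G$.

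By the Azuma–Hoeffding inequality, there is $a>0$, independent of $N$ and of the learner, such that
$$P\big(X<(1-\eta)NG\big)\le e^{-aN},\qquad P\Big(\sum_i\|D_i\|^2>(1+\eta)NV\Big)\le e^{-aN}.$$
Call a value of $\mathbf D=(D_1,\dots,D_N)$ *good* if
$$\sum_i\|D_i\|^2\le(1+\eta)NV\qquad\text{and}\qquad P\big(X<(1-\eta)NG\mid\mathbf D\big)\le e^{-aN/2}.$$
By Markov's inequality, $\mathbf D$ is good with probability at least $1-2e^{-aN/2}$.

For good $\mathbf D$, (E.1) gives $\|U\|\le B$. Since $|X|\le2nN$, we also have $\mathbb E[X\mid\mathbf D]\ge(1-\eta)NG-1$ for large $N$. By (D.2),
$$\mathbb E[L_T(U)\mid\mathbf D]\le L_N:=4\kappa T-4\theta\big((1-\eta)NG-1\big)+nB_0^2 .$$

On the other hand, $\mathbb E[M_T]=\kappa T$ and $M_T\le T$. For large $N$, some good value of $\mathbf D$ therefore has $\mathbb E[M_T\mid\mathbf D]\ge\kappa T-1$. This value specifies a reactive environment and a classifier fixed before play. Hence
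$$M^*(B,L_N)\ge\kappa T-1=\frac{L_N}4+(1-\eta)\,\theta NG-O(1).$$

Here $\theta NG=B_0\sqrt{\rho\kappa T/(1+\eta)}$ and $L_N\sim4\kappa T$. The increments $L_{N+1}-L_N$ are bounded, and $M^*(B,\cdot)$ is nondecreasing. Therefore
$$\liminf_{L\to\infty}\frac{M^*(B,L)-L/4}{\sqrt L}\ge\frac{1-\eta}{2\sqrt{1+\eta}}\,B_0\sqrt\rho .$$
Letting $\eta\to0$ and $I\omega\to1$ completes the proof. ∎
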